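\documentclass[letterpaper]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}\renewcommand\qedsymbol{$\vartriangleleft$}}{\end{proof}}

\newcommand{\pr}{\mathbb P}
\newcommand{\alg}{\mathit{ALG}}
\newcommand{\wpo}{W_{\textnormal{PO}}}
\newcommand{\wir}{W_{\textnormal{IR}}}

\begin{document}

\title{Dictators and Juntas in Online Coalition Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online coalition formation, an unknown number of agents appear one by one, and every placement is final.
For additively separable hedonic games with strict (nonzero) utilities, Bullinger and Romen showed that a serial dictatorship achieves Pareto optimality.
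We prove that efficiency on this class forces power to be concentrated in few agents, without any assumption on incentives.
A deterministic algorithm is always Pareto-optimal if and only if each of its outputs is the outcome of a serial dictatorship.
Randomized algorithms can avoid dictators, and we determine the exact price.
Suppose that an algorithm is Pareto-optimal with probability at least $p$ on every strict instance, where $p$ exceeds the reciprocal of the $k$th Bell number $B_k$ and $k\ge 2$.
Then, on every strict instance, with probability at least $(pB_k-1)/(B_k-1)$, there is a set of fewer than $k$ agents such that all other agents are placed so as to maximize a weighted sum of this set's utilities.
The bound is tight for all such $k$ and $p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hedonic games describe how agents with preferences over their companions can be divided into groups \citep{DrGr80a}.
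In an additively separable hedonic game, every agent assigns a number to every other agent and evaluates a group by adding up these numbers \citep{BoJa02a}.
Many groups, such as the teams of a growing organization, are built over time.
This motivates the online model of \citet{FMM+21a}, in which each agent is placed on arrival and is never moved again.

\citet{BuRo25a} asked which classical solution concepts survive in this model, and found that few do.
Their broadest positive result concerns Pareto optimality in strict games, i.e., games in which nobody is indifferent about anybody else.
It uses a serial dictatorship: the first agent receives all of their friends and none of their enemies, the first agent left over does the same among the rest, and so on.
This procedure ignores the wishes of everyone but the dictators, and its social welfare can be negative.

Is this a defect of one algorithm, or the price of online efficiency?
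Offline, Pareto optimality requires no dictator, since one can maximize the sum of all utilities.
The same rule works when items arrive online and are allocated to a fixed set of agents \citep{AlWa19a}.
Characterizations of dictatorships therefore usually need a further axiom, such as strategyproofness.

We show that online coalition formation needs no such axiom.
A deterministic online algorithm is Pareto-optimal on all strict games if and only if each of its outputs is the outcome of a serial dictatorship.
The same is true within the class of strict symmetric games.

For randomized algorithms, the answer is richer.
We call a set of agents a \emph{junta} of a partition if all other agents are placed so as to maximize a weighted sum of the utilities of this set.
A junta of one agent is a dictator.
An algorithm can let $k$ agents share power by guessing how these agents should be partitioned among themselves and then serving their joint interest.
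The guess is right with probability at least $1/B_k$, where the Bell number $B_k$ counts the partitions of a $k$-element set.

Our main theorem says that no algorithm does better.
If a randomized online algorithm is Pareto-optimal with probability at least $p$ on all strict games, symmetric or not, then on \emph{every} strict instance and for every $k\ge 2$,
\[
\pr(\text{the output has a junta of fewer than $k$ agents})\ \ge\ \frac{pB_k-1}{B_k-1}.
\]
The bound does not depend on the number of agents, and it is attained for every $p\in[1/B_k,1]$.
Thus, the sharp thresholds are $\frac12,\frac15,\frac1{15},\frac1{52},\dots$.
One consequence is that, on strict games, the worst-case probabilities of being Pareto-optimal and of being individually rational add up to at most one.
Table~\ref{tab:overview} collects the bounds on juntas.

\begin{table}
\caption{Consequences of being Pareto-optimal with probability at least $p$ on all strict additively separable hedonic games. The first three rows hold for the output on every strict instance.}
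\label{tab:overview}
\centering
\begin{tabular}{lll}
\toprule
Guarantee & Consequence & Reference\\
\midrule
$p=1$, deterministic & outcome of a serial dictatorship & Theorem~\ref{thm:det}\\
$p>1/2$ & a dictator, with probability at least $2p-1$ & Corollary~\ref{cor:size}\\
$p>1/B_k$ & a junta of size $<k$, with probability at least $\frac{pB_k-1}{B_k-1}$ & Theorem~\ref{thm:main}\\
$p=1/B_k$ & juntas of size $<k$ can be avoided entirely on some instance & Theorem~\ref{thm:alg}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The closest work is that of \citet{BuRo25a}, from which we take the model and the performance measure.
Besides giving the online serial dictatorship, they show that no algorithm is Pareto-optimal with probability bounded away from zero once utilities of zero are allowed.
This is why we consider strict games.
Like them, we treat randomized algorithms by averaging over a random instance \citep{Yao77a}.
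Their negative results exhibit particular instances on which all algorithms fail.
We work in a class where success is possible, and we restrict the behavior of successful algorithms on all instances.
Much of the other work on online hedonic games studies competitive ratios for welfare \citep{FMM+21a,BuRo23a,BRS25a}.
Offline, serial dictatorships and their variants were used to compute Pareto-optimal partitions by \citet{ABS11c} and \citet{Bull19a}.

Our conclusions resemble two classical ones: the dictators of \citet{Arro51a} and the weighted welfare maximizers of \citet{Robe79a}.
These rest on independence of irrelevant alternatives and on incentive compatibility, respectively.
Strategyproof rules for offline coalition formation are studied by \citet{Rodr09a}.

In online fair division, \citet{AlWa19a} prove that a non-wasteful mechanism is strategyproof and ex post Pareto-optimal if and only if it is equivalent to a lottery over online serial dictatorships.
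Strategyproofness cannot be dropped from their result.
\citet{ZePs20a} show that, against adversarial valuations, vanishing envy is incompatible with any nontrivial approximation of ex ante Pareto optimality.
An important difference from fair division is that our arriving ``items'' are agents, each of whom can object to a proposed Pareto improvement.

\section{Preliminaries}\label{sec:prelims}

We write $[k]=\{1,\dots,k\}$ and denote by $B_k$ the number of partitions of $[k]$.
For a finite nonempty set $S$, let $\Delta(S)$ be the set of nonnegative vectors in $\mathbb R^S$ whose entries sum to one.

\subsection{Additively Separable Hedonic Games}

An \emph{additively separable hedonic game} (ASHG) $G=(N,u)$ has a set $N$ of $n$ agents and utilities $u_i(j)\in\mathbb Q$ for $i,j\in N$, where $u_i(i)=0$.
It is \emph{strict} if $u_i(j)\neq0$ whenever $i\neq j$, and \emph{symmetric} if always $u_i(j)=u_j(i)$.

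The parts of a partition $\pi$ of $N$ are called \emph{coalitions}, and $\pi(i)$ is the one containing $i$.
We put $u_i(C)=\sum_{j\in C}u_i(j)$ and $u_i(\pi)=u_i(\pi(i))$.
The restrictions of $G$ and $\pi$ to $S\subseteq N$ are written $G[S]$ and $\pi[S]$.
The \emph{relation} of two agents in a partition is either \emph{together} or \emph{apart}.

\subsection{Solution Concepts}

A partition is \emph{Pareto-optimal} (PO) if no other partition makes some agent better off and no agent worse off.
It is \emph{individually rational} (IR) if all utilities are nonnegative.
Its \emph{social welfare} is the sum of the agents' utilities.

Consider a strict ASHG.
An agent $d$ is a \emph{dictator} of $\pi$ if $\pi(d)=\{d\}\cup\{j\colon u_d(j)>0\}$, which is the unique best coalition of $d$.
A partition is \emph{serially dictatorial} if its coalitions can be listed as $C_1,\dots,C_r$ such that each $C_s$ contains a dictator for the game and partition restricted to $C_s\cup\dots\cup C_r$.

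Given a nonempty set $S\subseteq N$ and weights $\lambda\in\Delta(S)$, the \emph{bid} of a coalition $C$ for an agent $j\notin S$ is $\sum_{i\in C\cap S}\lambda_iu_i(j)$.
We call $S$ a \emph{junta} of $\pi$ if, for some $\lambda\in\Delta(S)$, the coalition of every $j\notin S$ makes a highest bid for $j$ among the members of $\pi\cup\{\emptyset\}$.
Once the partition of $S$ is fixed, the other agents can be placed independently of each other.
Hence, $S$ is a junta if and only if there is $\lambda\in\Delta(S)$ with
\begin{equation}\label{eq:junta}
\sum_{i\in S}\lambda_iu_i(\pi)\ \ge\ \sum_{i\in S}\lambda_iu_i(\rho)\qquad\text{for all partitions $\rho$ of $N$ with $\rho[S]=\pi[S]$.}
\end{equation}
Members of weight zero are allowed, but they count towards the size of the junta.
Let $\kappa(\pi)$ be the size of a smallest junta of $\pi$.
Since $N$ is a junta, we have $1\le\kappa(\pi)\le n$.
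Moreover, $\kappa(\pi)=1$ if and only if $\pi$ has a dictator.

\subsection{Online Coalition Formation}

An \emph{instance} $(G,\sigma)$ consists of an ASHG and an arrival order.
When an agent arrives, an \emph{online algorithm} learns the utilities between this agent and all earlier agents.
It then puts the agent into an existing or a new coalition, permanently.
It does not know how many agents will arrive, and we place no limit on its running time.
Its final partition is $\alg(G,\sigma)$.

Following \citet{BuRo25a}, the \emph{PO guarantee} of a possibly randomized algorithm is
\[
\wpo(\alg)=\inf_{(G,\sigma)}\pr\big(\alg(G,\sigma)\text{ is PO}\big).
\]
Throughout, the infimum is over all instances with a strict, not necessarily symmetric, ASHG.
In particular, the instance does not depend on the algorithm's random choices.
The IR guarantee $\wir(\alg)$ is defined in the same way.

\section{Results}

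We first characterize deterministic algorithms.
We then show how randomization allows $k$ agents to share power, prove that this method is optimal, and derive consequences for individual rationality and welfare.

\subsection{Deterministic Algorithms}

Suppose that a partition has no dictator.
We send new agents who matter greatly to one old agent and slightly, in a conflicting way, to the others.
An old agent who is denied such a newcomer can later be compensated at almost no cost.
If several old agents are never denied, they have harmed each other so much that all of them prefer to be regrouped.

\begin{theorem}\label{thm:det}
Let $\mathcal D$ be the class of strict ASHGs or the class of strict symmetric ASHGs.
A deterministic online algorithm outputs a PO partition on every instance from $\mathcal D$ if and only if it outputs a serially dictatorial partition on every instance from $\mathcal D$.
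\end{theorem}

\begin{proof}
A serially dictatorial partition is PO by the usual argument: a partition in which nobody is worse off must contain $C_1$, hence also $C_2$, and so on.

Conversely, assume that $\pi=\alg(G,\sigma)$ is not serially dictatorial.
Delete coalitions one at a time as long as some coalition contains a dictator of the remaining game.
This leaves a nonempty union $U$ of coalitions such that $\pi[U]$ has no dictator in $G[U]$.
For $a\in U$, let $T_a=\{a\}\cup\{j\in U\colon u_a(j)>0\}$.
Put
\[
\gamma=\min_{a\in U}\big(u_a(T_a)-u_a(\pi)\big)>0,\qquad R=\max_{i\in N}\sum_{j\in N}|u_i(j)|,\qquad \delta=\frac{\gamma}{2n}.
\]
Choose an integer $K$ with $K\delta>R+\gamma$, and let $M=R+nK\delta+1$ and $\eta=\delta/(2nK)$.

We extend the instance by \emph{satellites}.
A satellite of $c\in U$ has mutual utility
\begin{itemize}
\item $M$ with $c$,
\item $-\delta$ with the agents in $\pi(c)\setminus\{c\}$ and $\delta$ with those in $U\setminus\pi(c)$,
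\item $\eta$ with the other satellites of members of $\pi(c)$, and
\item $-\eta$ with all remaining satellites and with the agents in $N\setminus U$.
\end{itemize}
For each $c\in U$ in turn, satellites of $c$ arrive until either one is placed outside the coalition of $c$, or $K$ have been placed inside it.
In the first case, we call the last satellite a \emph{stray}.
In the second case, we call $c$ \emph{full}.
As $\alg$ is deterministic, this defines a fixed instance, and it belongs to $\mathcal D$.

Choose a partition $\rho$ of $U$ as follows.
If no agent is full, let $\rho=\pi[U]$.
If exactly one agent $a$ is full, let $\rho$ be any partition containing $T_a$.
If several agents are full, let $\rho$ consist of singletons when all full agents share a coalition of $\pi$, and let $\rho=\{U\}$ otherwise.
In this last case of several full agents, every full agent changes their relation to some other full agent.
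Now enlarge each coalition of $\rho$ by all satellites of its members, and add the coalitions of $\pi$ outside $U$.
We compare this partition with the output of $\alg$ on the extended instance.

An agent outside $U$ can only lose satellites and is therefore not worse off.
An agent in $U$ who is not full gains $M$ from their stray and loses at most $R+nK\delta<M$.

A full agent $a$ keeps their own satellites and loses at most $n\delta=\gamma/2$ through strays.
Every other satellite was in the worse of its two positions for $a$: it was present if disliked and absent if liked.
Hence, $a$ loses nothing through these satellites.
If $a$ is the only full agent, then $a$ gains at least $\gamma-\gamma/2>0$.
Otherwise, $a$ gains $K\delta$ from the satellites of another full agent, and at least $K\delta-R-\gamma/2>0$ overall.

For a satellite, the terms $\pm\eta$ change by at most $nK\eta=\delta/2$ in total.
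Thus, a stray gains at least $M-n\delta>0$.
For any other satellite of $c$, the set $\pi(c)$ is the worst subset of $U$ containing $c$, by a margin of at least $\delta$.
This satellite therefore gains if $\rho(c)\ne\pi(c)$.
If $\rho(c)=\pi(c)$, it is now with exactly the satellites it likes, so it is not worse off.

Nobody loses and all agents in $U$ gain, so the output of $\alg$ on the extended instance is not PO.
\end{proof}

\subsection{Sharing Power by Randomization}

The previous proof reacts to the decisions of the algorithm, which is impossible when these are random.
In fact, randomized algorithms with a constant PO guarantee need not have dictators.

Name the agents $1,2,\dots$ in order of arrival.
For $C\subseteq[k]$ and $j>k$, define
\[
b_j(C)=\Big(\sum_{i\in C}u_i(j),\ \mathbf 1_{1\in C}\,u_1(j),\ \dots,\ \mathbf 1_{k\in C}\,u_k(j)\Big).
\]
The first entry is proportional to the bid under equal weights, and the other entries only break ties.
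Algorithm~\ref{alg:junta} follows the highest bid.
It passes the agents rejected by the junta to the serial dictatorship of \citet{BuRo25a}.

\begin{algorithm}
\caption{The algorithm $J_k$ for strict ASHGs}
\label{alg:junta}
\begin{algorithmic}
\STATE Draw a uniformly random partition $\tau$ of $[k]$, and place the first $k$ agents according to $\tau$.
\FOR{each arriving agent $j>k$}
\STATE Let $C\in\tau\cup\{\emptyset\}$ maximize $b_j(C)$ lexicographically.
\IF{$C\neq\emptyset$}
\STATE Add $j$ to the coalition containing $C$.
\ELSIF{some leader has positive utility for $j$}
\STATE Add $j$ to the coalition of the earliest such leader.
\ELSE
\STATE Open the coalition $\{j\}$ and declare $j$ a leader.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $k\ge1$, it holds that $\wpo(J_k)\ge1/B_k$.
Moreover, there is a strict instance on which every output $\pi$ of $J_k$ satisfies $\kappa(\pi)=k$.
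\end{theorem}

\begin{proof}
If $n\le k$, then every partition is output with probability at least $1/B_k$.
So let $n>k$, and let $\pi^*$ lexicographically maximize
\[
\Big(\sum_{i\in[k]}u_i(\rho),\ u_1(\rho),\ \dots,\ u_n(\rho)\Big)
\]
over all partitions $\rho$.
Then $\pi^*$ is PO.
With probability $1/B_k$, the guess $\tau$ is the restriction of $\pi^*$ to $[k]$.
We show that the output is then $\pi^*$.

Given $\tau$, the first $k+1$ entries of the objective equal a constant vector plus $\sum_{j>k}b_j(\rho(j)\cap[k])$.
By strictness, the vectors $b_j(C)$ for $C\in\tau\cup\{\emptyset\}$ are distinct.
Hence, $\pi^*$ and the output have the same coalitions meeting $[k]$.
Among the remaining agents, the objective gives the earliest one their best coalition, then does the same for the earliest agent left over, and so on.
These are the coalitions formed by the leaders.

For the second statement, let the agents $1,\dots,k$ be followed, for each $j\in[k]$, by $2k$ \emph{goods}, $2k$ \emph{bads}, and $2k$ \emph{fillers} of type $j$.
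The utilities of $i\in[k]$ for these followers of type $j$ are
\[
\begin{array}{c|ccc}
&\text{good}&\text{bad}&\text{filler}\\\hline
i=j&3k^3&3k^3&k\\
i\ne j&3k&-3k^2&-1
\end{array}
\]
and all other utilities between distinct agents are $-1$.
For every $\tau$, the block containing $j$ makes the unique highest bid for every follower of type $j$, and this bid is positive.
Thus, all followers of type $j$ join $j$, and $[k]$ is a junta.

Let $S$ be any nonempty set of fewer than $k$ agents, and pick $j\in[k]\setminus S$.
We modify the output, moving only followers outside $S$, of whom there are enough.
Turn two fillers from each coalition and one bad of type $j$ into singletons.
Also, move one good of type $j$ into each of the original coalitions not containing $j$.
Every original coalition shrinks, so the followers in $S$ gain.
An agent in $S\cap[k]$ gains at least $3k-2k>0$ if apart from $j$, and at least $3k^2-3k(k-1)-2k>0$ if together with $j$.
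By~\eqref{eq:junta}, $S$ is not a junta.
\end{proof}

\subsection{The Junta Theorem}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $\alg$ be a randomized online algorithm for strict ASHGs, and let $k\ge2$.
For every strict instance $(G,\sigma)$, the output $\pi=\alg(G,\sigma)$ satisfies
\[
\wpo(\alg)\ \le\ \pr\big(\kappa(\pi)<k\big)+\frac{1}{B_k}\,\pr\big(\kappa(\pi)\ge k\big).
\]
For every $q\in[0,1]$, equality holds for some algorithm and instance with $\pr(\kappa(\pi)<k)=q$.
\end{theorem}

The proof continues $(G,\sigma)$ at random.
First, many small conflicts make the algorithm reveal a set $S$ of agents whose interests it protects.
Then, agents with high stakes favor a random partition of $N$.
If $S$ is large, it is probably partitioned in the wrong way, and correcting this creates a surplus that compensates everybody.
If $S$ is small but not a junta, its members can all be improved, and everybody else is cheap to compensate.

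The main difficulty is that the new agents have strict preferences and must be compensated as well.
Doing so with still more agents would only repeat the problem.
Instead, we let a large population of \emph{deputies} arrive first and color them at random after they have been placed.
All later agents gain when the deputies are sorted by color.

We begin with two gadgets.
Each has two \emph{parties} and consists of new agents called \emph{tokens}, whose own utilities are specified later.

\paragraph{Duels.}
A \emph{duel} with \emph{owner} $i$, \emph{opponent} $j$, and positive \emph{stakes} $(\alpha,\beta)$ has two tokens $z^+$ and $z^-$ with
\[
u_i(z^+)=u_i(z^-)=\alpha,\qquad u_j(z^+)=\beta,\qquad u_j(z^-)=-\beta.
\]
Its \emph{status} in a partition is \emph{won} if both tokens are with $i$, and \emph{lost} otherwise.
A won duel contributes exactly $(2\alpha,0)$ to the utilities of $(i,j)$, and a lost duel contributes at most $(\alpha,\beta)$.
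We call these two vectors the \emph{nominal payoffs}.
Both can be realized whatever the relation of the parties is.
To realize $(\alpha,\beta)$ when they are apart, give $z^-$ to $i$ and $z^+$ to $j$.
When they are together, give them $z^+$ and send $z^-$ away.

\paragraph{Tests.}
A \emph{test} with parties $i,j$ and stake $F>0$ prescribes a relation.
It has one token $z$ with $u_i(z)=F$.
We set $u_j(z)=F$ if the test prescribes ``together'' and $u_j(z)=-F$ if it prescribes ``apart.''
A party is \emph{content} if they like $z$ and are with it, or dislike $z$ and are not with it.
Being content is worth $F$.
If the parties have the prescribed relation, giving $z$ to $i$ makes both content.
Otherwise, at most one of them is content, and we can choose which one by placing $z$.

\medskip
In both gadgets, we only ever need to send a token away from both parties when the parties are together.

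Our first lemma shows that, with the help of duels, all members of a set that is not a junta can be improved at once.
It uses the separating hyperplane argument familiar from welfare economics.
The additional point is that the duels almost determine the hyperplane, so the same one applies to all partitions.

\begin{lemma}\label{lem:market}
For every strict ASHG $(N,u)$, there are a rational $\gamma\in(0,1]$ and a finite family $\mathcal M$ of duels, with parties in $N$ and rational stakes, with the following property.
Let $\pi$ be a partition of $N$, let $S\neq\emptyset$ be a subset of $N$ that is not a junta of $\pi$, and give each duel any status.
Then there are a partition $\rho$ of $N$ with $\rho[S]=\pi[S]$ and new statuses such that, for every $i\in S$, the sum of $i$'s utility and $i$'s nominal payoffs increases by at least $\gamma$.
\end{lemma}

\begin{proof}
For a pair $(\pi,S)$ as in the statement, let $D$ be the finite set of vectors $(u_i(\rho)-u_i(\pi))_{i\in S}$ with $\rho[S]=\pi[S]$.
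By~\eqref{eq:junta}, the continuous function $\lambda\mapsto\max_{d\in D}\lambda\cdot d$ is positive on $\Delta(S)$.
By compactness, it is at least some $\theta>0$, which we choose to work for all of the finitely many pairs $(\pi,S)$.
Let $R_0$ bound the absolute values of the entries of all these vectors, and fix an integer $g\ge2$ with $n^2R_0/g<\theta$.

For distinct $i,j\in N$ and $q\in[g-1]$, define the \emph{trade} $w_{ijq}=qe_i-(g-q)e_j$, where $e_i$ is the $i$th unit vector.
An \emph{orientation} assigns a sign $s_{ijq}\in\{1,-1\}$ to every trade.
We claim that, for every orientation and every pair $(\pi,S)$, there are $d\in D$ and rational numbers $y_{ijq}\ge0$ such that
\begin{equation}\label{eq:trade}
d+\sum_{\substack{i,j\in S,\ i\neq j\\ q\in[g-1]}}y_{ijq}\,s_{ijq}\,w_{ijq}\quad\text{is positive in every coordinate of $S$.}
\end{equation}

Suppose not.
Since positivity is an open condition, real coefficients do not work either.
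For each $d\in D$, separate the convex set of vectors of the form~\eqref{eq:trade} from the open positive orthant.
This yields $\lambda^d\in\Delta(S)$ with $\lambda^d\cdot d\le0$ and $s_{ijq}\,\lambda^d\cdot w_{ijq}\le0$ for all trades within $S$.

Let $\lambda$ and $\mu$ be two of these weight vectors, and let $i\ne j$ be in $S$.
Assume first that $\lambda_i+\lambda_j$ and $\mu_i+\mu_j$ are positive.
Then $\lambda\cdot w_{ijq}$ has the sign of $\frac qg-\frac{\lambda_j}{\lambda_i+\lambda_j}$, and similarly for $\mu$.
Hence, no fraction $q/g$ lies strictly between $\frac{\lambda_j}{\lambda_i+\lambda_j}$ and $\frac{\mu_j}{\mu_i+\mu_j}$, and these ratios differ by at most $1/g$.
It follows that $|\lambda_j\mu_i-\lambda_i\mu_j|\le1/g$.
This inequality is trivial if one of the two sums is zero.
Summing over $i$ gives $|\lambda_j-\mu_j|\le n/g$.
Thus, any fixed one of the weight vectors, say $\lambda$, satisfies
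\[
\lambda\cdot d\le\lambda^d\cdot d+n^2R_0/g<\theta\qquad\text{for all }d\in D.
\]
This contradicts the choice of $\theta$ and proves the claim.

Fix a solution of~\eqref{eq:trade} for every orientation and every pair $(\pi,S)$.
Let $\gamma\in(0,1]$ be a rational lower bound on all coordinates of the resulting vectors.
Choose a positive integer $T$ such that all coefficients are multiples of $1/T$ and at most $T$.
For every trade $w_{ijq}$, let $\mathcal M$ contain $2T^2$ duels with owner $i$, opponent $j$, and stakes $(q/T,(g-q)/T)$.
Switching one of them from lost to won adds $w_{ijq}/T$ to the nominal payoffs, and the opposite switch subtracts this vector.

Given the statuses, put $s_{ijq}=1$ if at least $T^2$ of these duels are lost, and $s_{ijq}=-1$ otherwise.
We can then switch $Ty_{ijq}\le T^2$ of them in direction $s_{ijq}$, which realizes~\eqref{eq:trade}.
\end{proof}

We will not know which agents the algorithm protects.
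We therefore need a random partition that is uniform on all $k$-element sets simultaneously.
This is provided by the urn model of \citet{Stam83a}, whose short argument we recall.

\begin{lemma}[\citealp{Stam83a}]\label{lem:stam}
For every $k\ge 1$ and every finite set $N$ with $|N|\ge k$, there is a random partition $\tau$ of $N$ such that $\tau[S]$ is uniformly distributed for every $S\subseteq N$ with $|S|=k$.
\end{lemma}

\begin{proof}
Choose $r\ge1$ with probability $r^k/(e\,r!\,B_k)$; these numbers sum to one by Dobi\'nski's formula.
Put the agents independently and uniformly into $r$ urns.
A given partition of $S$ with $b$ blocks arises with probability
\[
\sum_{r\ge b}\frac{r^k}{e\,r!\,B_k}\cdot\frac{r!}{(r-b)!\,r^k}=\frac1{B_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequality is trivial if $n<k$, so assume $n\ge k$.
Fix $\varepsilon\in(0,1)$ and an agent $c\in N$.
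Take $\mathcal M$ and $\gamma$ from Lemma~\ref{lem:market}.
Let $R$ be an integer that bounds, for every agent in $N$, the sum of the absolute values of their utilities for $N$ and for the tokens of $\mathcal M$.

The sizes in the construction are
\begin{gather*}
Z=n+5,\qquad L=\lceil n/\varepsilon\rceil,\qquad t_1=16Z^2,\qquad t_{h+1}=\lceil2t_h^2/\varepsilon^3\rceil\quad(1\le h<L),\\
m=\lceil250Z^2t_L^2/\varepsilon\rceil,\qquad v=n+Zm.
\end{gather*}
For the stakes, put $\delta=\gamma/(2v)$, $K=\lceil(R+1)/\delta\rceil$, and $M_1=1$.
Then define
\begin{gather*}
F_h=vKM_h+R+1\quad(1\le h\le L),\qquad M_{h+1}=nF_h+R+1\quad(1\le h<L),\\
\Lambda=nF_L+R+1,\qquad M_{L+1}=2\Lambda,\qquad K'=\lceil2\Lambda/\delta\rceil,\qquad F'=vK'M_{L+1}+2\Lambda.
\end{gather*}
The sequences $(t_h)$, $(M_h)$, and $(F_h)$ are increasing.

The random instance starts with $(G,\sigma)$ and continues in three phases.
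\begin{enumerate}
\item A set $X$ of $Zm$ \emph{deputies} arrives.
Every deputy has utility $\Lambda$ for $c$ and utility $u_c(j)$ for each $j\in N\setminus\{c\}$.
We call the $v$ agents in $N\cup X$ \emph{principals}.
Each deputy independently receives one of $Z$ colors, uniformly at random.
The colors are the $n$ elements of $N$, three \emph{dark} colors, and two \emph{spare} colors.
They affect only the utilities of agents who arrive later.

\item The duels of $\mathcal M$ arrive.
In addition, for every ordered pair of distinct principals and every \emph{level} $h\in[L+1]$, duels with stakes $(M_h,\delta)$ arrive, owned by the first principal and opposed by the second.
There are $K$ of them if $h\le L$, and $K'$ if $h=L+1$.

\item We draw $\ell\in[L]$ uniformly and, independently, a partition $\tau$ of $N$ as in Lemma~\ref{lem:stam}.
For each pair of agents in $N$, a \emph{main test} with stake $F_\ell$ arrives, prescribing their relation in $\tau$.
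We also draw $2t_\ell$ deputies independently and uniformly, pair them up consecutively, and choose an independent uniform relation for each pair.
Let $Y$ be the set of drawn deputies.
If all draws are distinct, a \emph{spot test} with stake $F'$ arrives for each pair, prescribing the chosen relation.
\end{enumerate}

Deputies value the tokens of $\mathcal M$ and of the main tests exactly as $c$ does.
Every token \emph{shuns} the first dark color that is not the color of one of its two parties.
It has utility $-2Z$ for deputies of this color and utility $1$ for all other deputies.

All utilities between distinct agents that are zero or unspecified so far are set to $-\gamma/(4\hat n)$, where $\hat n$ is a fixed upper bound on the total number of agents.
Every resulting instance is strict.
These small terms lower an agent's utility for any coalition by at most $\gamma/4$.
We omit them from all calculations below, and we will exhibit gains of at least $\gamma/2$.

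Let $\hat\pi$ be the output of $\alg$ on the random instance.
Since $\alg$ is online, $\hat\pi[N]$ is distributed as $\alg(G,\sigma)$, and we write $\pi=\hat\pi[N]$.
Probabilities refer to both the instance and the algorithm.
We define four events, the first of which concerns the colors.

\begin{claim}\label{cl:colors}
Let $E_1$ be the event that every color is given to at least $m/2$ deputies and that every token has utility less than $m/4$ in $\hat\pi$.
Then $\pr(E_1)\ge1-\varepsilon$.
\end{claim}

\begin{claimproof}
The partition $\hat\pi[X]$ is independent of the colors, so we condition on it.
Fix a dark color.
The value of a deputy to a token shunning this color has negative mean and variance at most $1+4Z\le5Z$.
By Chebyshev's inequality, a set $C\in\hat\pi[X]$ has value at least $m/4$ with probability at most $80Z|C|/m^2$.
Summing over all $C$ and the three dark colors gives $240Z^2/m$.
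Similarly, a given color is used fewer than $m/2$ times with probability at most $4/m$.
The total is at most $250Z^2/m\le\varepsilon$.
\end{claimproof}

For a principal $a$, let $h(a)$ be the highest level at which a duel owned by $a$ is lost in $\hat\pi$, and let $h(a)=0$ if there is no such level.
A deputy $x$ is \emph{stubborn} if $h(x)\le L$.
The numbers $h(a)$ and the partition of the principals are determined before Phase~3.
They are therefore independent of the random choices of that phase.

\begin{claim}\label{cl:spot}
Let $E_2$ be the event that the drawn deputies are distinct and one of the following holds.
\begin{enumerate}
\item[(a)] Some spot test has two stubborn parties whose relation in $\hat\pi$ is not the prescribed one.
\item[(b)] At most $m/(16Z)$ deputies are stubborn, and none of them is in $Y$.
\end{enumerate}
Then $\pr(E_2)\ge1-4\varepsilon$.
\end{claim}

\begin{claimproof}
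Condition on everything before Phase~3, and let $\mu$ be the fraction of deputies who are stubborn.
Call $h\in[L]$ \emph{critical} if $\mu>\varepsilon/t_h$ and $\mu^2t_h<2/\varepsilon$.
If $\mu>\varepsilon/t_h$, then $\mu^2t_{h'}\ge2/\varepsilon$ for all $h'>h$.
Hence, at most one level is critical, and $\ell$ is critical with probability at most $1/L\le\varepsilon$.

Suppose that $\ell$ is not critical.
Each drawn pair, independently with probability $\mu^2/2$, consists of stubborn deputies whose relation differs from the chosen one.
If $\mu^2t_\ell\ge2/\varepsilon$, the probability that there is no such pair is at most $e^{-1/\varepsilon}\le\varepsilon$.
Otherwise, $\mu\le\varepsilon/t_\ell$.
Then at most $Zm/t_1=m/(16Z)$ deputies are stubborn, and one of them is drawn with probability at most $2t_\ell\mu\le2\varepsilon$.

Finally, two draws coincide with probability at most $2t_L^2/(Zm)\le\varepsilon$.
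\end{claimproof}

The \emph{team} of $c$ consists of $c$ and the stubborn deputies in $\hat\pi(c)$.
The team of any other agent $i\in N$ is $\{i\}$.
Let $h^*(i)$ be the minimum of $h(\cdot)$ over the team of $i$, and define
\[
S=\{i\in N\colon h^*(i)<\ell\}.
\]
Let $E_3$ be the event that $h^*(i)\ne\ell$ for all $i\in N$.
It fails with probability at most $n/L\le\varepsilon$.

Let $E_4$ be the event that $|S|<k$ or $\tau[S]\neq\pi[S]$.
The pair $(\pi,S)$ is independent of $\tau$.
If $|S|\ge k$, we can apply Lemma~\ref{lem:stam} to $k$ members of $S$.
This gives
\begin{equation}\label{eq:bell}
\pr\big(\kappa(\pi)\ge k\text{ and $E_4$ fails}\big)\le\frac1{B_k}\,\pr\big(\kappa(\pi)\ge k\big).
\end{equation}

\begin{claim}\label{cl:improve}
If $\kappa(\pi)\ge k$ and $E_1,\dots,E_4$ hold, then some partition gives every agent at least $\gamma/2$ more than $\hat\pi$ does.
\end{claim}

\begin{claimproof}
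In each of three cases below, we choose a partition $\rho$ of $N$ and a set $H\subseteq X\setminus Y$ with $|H|\le m/(16Z)$.
The new partition is then built as follows.
\begin{itemize}
\item Every $A\in\rho$ forms a coalition with the deputies whose color lies in $A$.
The deputies of each dark or spare color form a coalition of their own.
\item The deputies in $H$ move to the coalition of $c$.
Those in $Y$ move to the two spare coalitions in such a way that the parties of every spot test have the prescribed relation.
\item Every token joins one of its parties, unless we send it away from parties who are together.
In that case, it joins a spare coalition not containing them.
Tokens for which we give no instruction join an arbitrary party.
\end{itemize}

\emph{Tokens.}
No token ends up in the coalition of the color it shuns, because neither of its parties is there.
After the first step, the coalition it eventually joins has value at least $m/2$ to it.
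The second step moves at most $|H|+|Y|\le m/(8Z)$ deputies, each of whom changes this value by at most $2Z$.
So the new utility of the token is at least $m/4$.
By $E_1$ and integrality, every token gains at least $1$.

\emph{Principals.}
We split the utility of a principal into five parts.
\begin{enumerate}
\item[(P1)] The utility for $N$ and the tokens of $\mathcal M$, excluding a deputy's utility for $c$. This changes by at most $R$.
\item[(P2)] The utility from main tests. This changes by at most $nF_\ell$.
\item[(P3)] A deputy's utility for $c$. This changes by at most $\Lambda$.
\item[(P4)] The utility from spot tests. We make all parties content, so this does not decrease.
\item[(P5)] The utility from the duels of levels $1,\dots,L+1$. By default, we realize the nominal payoff of each duel's status in $\hat\pi$, so this does not decrease.
\end{enumerate}
Since $R+nF_\ell\le\Lambda-1$, the loss in (P1)--(P3) is at most $2\Lambda-1$.

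We depart from the default in (P5) in two ways.
First, a principal may \emph{redeem} a lost duel of level $h$ that they own, by switching it to won.
This gives the owner $M_h$ and charges the opponent $\delta$.
Second, a principal whose own duels of level $h$ are all won may \emph{concede} that level, by switching all of them to lost.
This costs the owner at most $vKM_h$ and gives every other principal $K\delta$, with $K'$ in place of $K$ if $h=L+1$.

Every principal will redeem at most one duel, so nobody is charged more than $v\delta=\gamma/2$.
It thus suffices to show that every principal gains at least $\gamma$ before these charges.
Recall that $\gamma\le1$.

\medskip
\emph{Case 1: statement (a) of Claim~\ref{cl:spot} holds.}
Take $\rho=\pi$ and $H=\emptyset$.
Some stubborn party $r$ of a spot test is not content in $\hat\pi$ and therefore gains $F'$ in (P4).
Being stubborn, $r$ can concede level $L+1$.
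This leaves $r$ with a gain of at least $F'-vK'M_{L+1}=2\Lambda$ and gives every other principal $K'\delta\ge2\Lambda$.
After the losses in (P1)--(P3), every principal gains at least $1$.

\medskip
In the remaining two cases, statement (b) holds, and we let $H$ be the set of stubborn deputies.
Every deputy who is not stubborn redeems a duel of level $L+1$ and gains at least $2\Lambda-(2\Lambda-1)=1$.
Every stubborn deputy outside $\hat\pi(c)$ gains $\Lambda$ in (P3) and loses at most $\Lambda-1$ in (P1) and (P2).
It remains to treat the members of teams.
A member of the team of $i$ is together with $i$ in both partitions.
Hence, their part (P3) is unchanged, and their parts (P1) and (P2) change exactly as those of $i$ do.

\medskip
\emph{Case 2: statement (b) holds and $\tau[S]\ne\pi[S]$.}
Take $\rho=\tau$ and make the parties of all main tests content, so that nobody loses in (P2).
Some two agents in $S$ do not have their prescribed relation in $\hat\pi$.
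One of them, say $i$, is therefore not content with their main test in $\hat\pi$.
As $i\in S$, the team of $i$ has a member $r$ with $h(r)<\ell$.
This member gains at least $F_\ell$ in (P2) and can concede level $\ell$.
Then $r$ gains at least $F_\ell-vKM_\ell-R=1$ overall.
Every other member of any team gains at least $K\delta-R\ge1$.

\medskip
\emph{Case 3: statement (b) holds and $\tau[S]=\pi[S]$.}
By $E_4$, we have $|S|<k\le\kappa(\pi)$.
If $S=\emptyset$, take $\rho=\pi$.
Otherwise, $S$ is not a junta of $\pi$, and we apply Lemma~\ref{lem:market} to the statuses of $\mathcal M$ in $\hat\pi$.
We take the resulting partition $\rho$ and realize the new nominal payoffs.
The actual payoffs in $\hat\pi$ are at most the nominal ones, so every agent in $S$ gains at least $\gamma$ in (P1).

We can also ensure that no agent in $S$ loses in (P2).
If a main test has exactly one party in $S$, we make that party content.
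If both parties are in $S$, they have the prescribed relation because $\rho[S]=\pi[S]=\tau[S]$, and we make both content.
Thus, all members of the teams of agents in $S$ gain at least $\gamma$.

By $E_3$, every member $a$ of any other team has $h(a)>\ell$.
This member redeems a duel of level $h(a)$ and gains at least $M_{\ell+1}-nF_\ell-R\ge1$.
\end{claimproof}

Under the hypotheses of Claim~\ref{cl:improve}, all agents strictly gain even when the small omitted terms are counted.
Together with the bounds for $E_1,E_2,E_3$ and with~\eqref{eq:bell}, this yields
\[
\pr(\hat\pi\text{ is PO})\le\pr\big(\kappa(\pi)<k\big)+\frac1{B_k}\,\pr\big(\kappa(\pi)\ge k\big)+6\varepsilon.
\]
The random instance is strict and independent of the random choices of $\alg$, so the left-hand side is at least $\wpo(\alg)$.
Letting $\varepsilon\to0$ proves the inequality.

For tightness, run $J_1$ with probability $q$ and $J_k$ otherwise.
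By Theorem~\ref{thm:alg}, this algorithm has a PO guarantee of at least $q+(1-q)/B_k$.
The output of $J_1$ always has a dictator.
Hence, $\pr(\kappa(\pi)<k)=q$ on the instance that Theorem~\ref{thm:alg} provides for $J_k$, and equality holds.
\end{proof}

Since all agents strictly gain in Claim~\ref{cl:improve}, the theorem remains true for weak Pareto optimality, which only excludes improvements that are strict for everybody.
We record two special cases of the theorem.

\begin{corollary}\label{cor:size}
Let $\alg$ be a randomized online algorithm for strict ASHGs with $\wpo(\alg)=p>0$.
On every strict instance, its output
\begin{enumerate}
\item has a dictator with probability at least $2p-1$, and
\item has a junta of fewer than $k(p)$ agents with probability at least $p/2$, where $k(p)=\min\{k\colon B_k\ge2/p\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:main} with $B_2=2$.
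The second follows from $\pr(\kappa(\pi)<k)\ge p-1/B_k$.
\end{proof}

As $\log B_k\sim k\log k$, we have $k(p)\sim\log(1/p)/\log\log(1/p)$ for $p\to0$.

\subsection{Individual Rationality and Welfare}

Every game has a partition that is both PO and IR: start with singletons and apply Pareto improvements as long as possible.
Online, \citet{BuRo25a} note that their serial dictatorship can produce negative welfare.
Theorem~\ref{thm:main} shows that every algorithm with a positive PO guarantee shares this defect.

\begin{corollary}\label{cor:ir}
Let $\alg$ be a randomized online algorithm for strict ASHGs, and let $\varepsilon>0$.
There is a strict instance with positive maximum welfare on which $\alg$ produces negative welfare with probability at least $\wpo(\alg)-\varepsilon$.
In particular,
\[
\wpo(\alg)+\wir(\alg)\le1.
\]
Every pair of guarantees $(q,1-q)$ with $q\in[0,1]$ is attained.
\end{corollary}

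\begin{proof}
Choose $k\ge2$ with $1/B_k\le\varepsilon$.
Divide $n=k^2$ agents into $k$ groups of size $k$.
Let the mutual utility be $-n^2$ within a group and $1$ across groups, and take any arrival order.
The maximum welfare is positive.

Let $\pi$ have nonnegative welfare.
Then no coalition contains two agents of the same group.
Consider a nonempty set $S$ with $|S|<k$ and any $\lambda\in\Delta(S)$.
Some group is disjoint from $S$.
Its members lie in $k$ different coalitions, so one of them, say $j$, lies in a coalition disjoint from $S$.
This coalition bids zero for $j$, whereas any coalition containing an agent of positive weight bids a positive amount.
Thus, $S$ is not a junta, and $\kappa(\pi)\ge k$.

By Theorem~\ref{thm:main}, the output therefore has negative welfare with probability at least $\wpo(\alg)-1/B_k$.
Such an output is not IR, and letting $\varepsilon\to0$ gives the displayed inequality.
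To attain $(q,1-q)$, run $J_1$ with probability $q$ and form only singletons otherwise.
\end{proof}

\section{Conclusion}

We have shown that, in strict additively separable hedonic games, irrevocable decisions and Pareto optimality together force power into the hands of few agents.
Deterministic algorithms must output outcomes of serial dictatorships.
A randomized algorithm can avoid juntas of fewer than $k$ agents, but if it does so with certainty on even one instance, its guarantee is at most $1/B_k$.
This value is achieved by guessing the partition of the first $k$ agents.

Several questions remain open.
The deterministic characterization holds within symmetric games, whereas our proof of Theorem~\ref{thm:main} uses asymmetric continuations.
We do not know whether the same thresholds apply to algorithms that need to be efficient only on symmetric games.
Both impossibility proofs use utilities of widely different magnitudes and an adversarial order, so they do not cover guarantees for a fixed set of utility values or for random arrival.
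Finally, a junta does not restrict how the agents outside its coalitions are grouped.
It would be interesting to describe these lower layers for randomized algorithms, as Theorem~\ref{thm:det} does for deterministic ones.

\end{document}
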